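\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BSS}{\texttt{BSS}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Skill Selection with Conflicts and Nonlinear Context Costs:\\ Tight Spectral Bicriteria Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that loads skill documents gains capabilities, but it pays for a longer context and for documents that contradict or obscure one another. Chen et al.\ (2026) proved a $(1-1/e,1)$ bicriteria guarantee for skill selection when the only cost is proportional to length, and left nonlinear costs and conflicts open. We treat both at once. The benefit is any monotone submodular function, the context cost is any monotone function of $d$ linear features, hard budgets included, and the conflicts form a nonnegative matrix $Q$. For every $Q$ and $r$, we obtain the $(1-1/e,1)$ guarantee on $L$ skills in time $L^{O(d+r)}$, up to a charge of $\lambda/2$ per skill when all but $r$ eigenvalues of $Q$ are at least $-\lambda$. The constant $1/2$ is optimal. The charge disappears when conflicts are inner products of $r$-dimensional embeddings. When $Q$ has few positive eigenvalues, as Euclidean distances in any dimension do, we obtain $(1-1/e,1+\varepsilon)$ and prove that the $\varepsilon$ is necessary. The main tool is a rounding scheme that never looks at the objective. It respects $d$ linear constraints, selects no pair more often than independent rounding does, and keeps the $1-1/e$ correlation gap up to the value of $O(d)$ items.
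\end{abstract}

\section{Introduction}

Large language model (LLM) agents acquire task-specific abilities by loading skill documents into a bounded context. Chen, Chen, Wang, Li and Huang~\cite{source} made the choice of documents an optimization problem. They model the benefit of a set $S$ by a monotone submodular function $G(S)$, charge $\kappa$ per token, and cap the length $\ell(S)$ at $B$. Their algorithm returns a feasible $S$ with
\[
G(S)-\kappa\ell(S)\ \ge\ (1-1/e)\,G(T)-\kappa\ell(T)\qquad\text{for every feasible }T.
\]

In that model a document does harm only through its tokens, and at a constant rate. Chen et al.\ name two extensions as open~\cite[Appendix C]{source}. The harm from a long context may be nonlinear. Two useful documents may also conflict, because they follow different conventions or are easily confused. They ask which penalties and interactions still admit a guarantee.

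Some restriction is unavoidable. Let $G(S)=|S|$ and put a large penalty on each edge of a graph. Any bicriteria guarantee with a constant benefit coefficient then approximates maximum independent set within a constant, which is NP-hard~\cite{zuckerman}. The existing methods also stop short. The proof in~\cite{source} tracks benefit, penalty and budget along the single coordinate $\ell$, and conflicts have no such coordinate. Independent rounding of a fractional solution preserves pairwise penalties in expectation, but on a solution with $k$ skills it misses the budget by about $\sqrt{k}$ skills. Enumerating a seed of constant size pays for only a constant number of lost skills.

We show that the spectrum of the conflict matrix supplies the needed restriction, and that the shape of the context cost needs none beyond monotonicity. Our contributions are the following.
\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
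\item \textbf{Spectral Bicriteria Guarantee.} Theorem~\ref{thm:main} gives a guarantee for every conflict matrix, together with any monotone context cost. It is exactly $(1-1/e,1)$ for conflicts given by low-dimensional embeddings, and $(1-1/e,1+\varepsilon)$ for Euclidean distances in any dimension.
\item \textbf{Matching Lower Bounds.} Theorem~\ref{thm:hard} shows that the spectral error term has the best possible constant and that the $\varepsilon$ cannot be removed.
\item \textbf{Rounding with Bounded Loss.} Theorem~\ref{thm:round} replaces the $\sqrt{k}$ lost skills by $O(d)$ for $d$ linear constraints, while keeping the pairwise upper bounds of independent rounding.
\end{itemize}

\section{Related Work}

\textbf{Regularized submodular maximization.}
Sviridenko~\cite{sviridenko} attained $1-1/e$ under one knapsack by enumerating seeds, a device we reuse. Jiang et al.~\cite{jiang} recently reached this ratio with quadratically many queries. Bicriteria guarantees for modular penalties go back to~\cite{svw,harshaw}. Under a knapsack, Chen et al.~\cite{source} handle a penalty proportional to length, and Zhang et al.~\cite{zhang} obtain $(1/2,1)$ for an arbitrary nonnegative modular penalty. For $d$ knapsacks, Kulik, Shachnai and Tamir~\cite{kst} obtain $1-1/e-\varepsilon$ with seeds of size $O(d/\varepsilon^4)$.

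\textbf{Interacting costs.}
Srivastava and Teng~\cite{st} treat supermodular constraints of bounded curvature. Convex quadratic packing constraints are studied in~\cite{klimm}, and those with a nonnegative factorization of constant rank in~\cite{en}. Our penalties may be indefinite and may have unbounded curvature. Enumerating the few concave directions of a quadratic is the method of Vavasis~\cite{vavasis}. Our sampling argument for few positive eigenvalues adapts the centroid sampling of Inaba, Katoh and Imai~\cite{iki}.

\textbf{Dependent rounding.}
Bansal~\cite{bansal} and Harris et al.~\cite{harris} round under linear constraints while keeping approximate forms of independence. We borrow four further ideas. The Poisson clock proof of the correlation gap is due to Calinescu et al.~\cite{ccpv}. Buchbinder, Naor and Wajc~\cite{bnw} sample linear upper bounds from that proof in order to optimize. Spreading past deviations over the remaining time is the re-solving rule of revenue management~\cite{jasin}. Capping leverage scores by reweighting comes from Cohen et al.~\cite{cohen}.

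\section{Model and Optimization Problem}

Fix a query and an executor, and index the skills by $[L]$. Write $\one_S$ for the indicator vector of $S$, $G(i\mid S)=G(S\cup\{i\})-G(S)$, and $\alpha=1-1/e$.

\subsection{Structured Objective}

\textbf{Capability Benefit.} As in~\cite{source}, $G$ is monotone and submodular with $G(\varnothing)=0$.

\textbf{Context Cost and Hard Budgets.} Skill $i$ has a feature vector $a_i\in\mathbb{Q}^d$, where $d\ge1$ and entries may be negative. Let $A$ be the matrix with these columns. The cost is a function $\Psi:\R^d\to\R\cup\{+\infty\}$ with $\Psi(0)=0$ and
\begin{equation}\label{eq:mono}
\Psi(Ax)\le\Psi(Ax')\qquad\text{whenever }0\le x\le x'.
\end{equation}
We abbreviate $\Psi(A\one_S)$ to $\Psi(S)$. Infinite values express hard constraints. With $d=1$ this covers every nondecreasing length penalty under a token budget. It also covers any system of packing constraints whose matrix has rank $d$, however many rows it has.

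\textbf{Conflicts.} Let $Q$ be a symmetric, entrywise nonnegative rational matrix with zero diagonal. Put $C(x)=\frac12x^\top Qx$ and $C(S)=C(\one_S)$, so that $C(S)$ sums $Q_{ij}$ over the pairs in $S$.

\subsection{Optimization Problem}

We maximize
\[
F(S)=G(S)-\Psi(S)-C(S).
\]
The functions $G$ and $\Psi$ are given by value oracles on sets, whose finite answers are rational. Running times omit a factor polynomial in the bit length. We describe random draws as exact. Finite precision changes their law by an exponentially small amount, which the failure probability absorbs.

\section{Skill Selection with Provable Guarantees}

Our algorithm, \emph{Best Slice Selection} (\BSS, Algorithm~\ref{alg:bss}), appends to $A$ a matrix $W$ whose few rows describe the exceptional directions of $Q$. It enumerates seeds, and then slices of the cube on which $Ax$ and $Wx$ are constant. On a slice the context cost is fixed, and the conflict cost can be replaced by a convex surrogate $H$. An ascent procedure alternates between optimizing over the slice and rounding. Appendix~\ref{app:main} specifies this procedure, $W$ and the surrogates. The absolute constant $\Gamma$ comes from Theorem~\ref{thm:round}.

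\begin{algorithm}[t]
\caption{Best Slice Selection (\BSS)}\label{alg:bss}
\begin{algorithmic}[1]
\STATE Stack $A$ and $W$ into a matrix $\bar A$ with $k$ rows. Set $\sigma=9\Gamma k$.
\STATE Let the pool $\mathcal P$ contain all sets of size at most $\sigma$.
\FOR{each seed $J$ with $|J|=\sigma$ and $G(J)>0$}
\STATE Set $\delta=G(J)/\sigma$ and $V=\{i\notin J: G(i\mid J)\le\delta\}$.
\STATE In case (b) of Theorem~\ref{thm:main}, delete from $V$ every $i$ with $D_{ii}>\delta$.
\FOR{each combination $b$ of at most $k$ columns of $\bar A$ with integer coefficients in $[-L,L]$}
\STATE Form the slice $X=\{x:\ \one_J\le x\le\one_{J\cup V},\ \bar Ax=\bar A\one_J+b\}$.
\STATE If $X\ne\varnothing$, run the ascent $L(L+1)$ times per surrogate and add its outputs to $\mathcal P$.
\ENDFOR
\ENDFOR
\RETURN a set $S\in\mathcal P$ maximizing $F$.
\end{algorithmic}
\end{algorithm}

For a diagonal matrix $D$, write $D(T)=\sum_{i\in T}D_{ii}$.

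\begin{theorem}[Spectral bicriteria guarantee]\label{thm:main}
Let $D$ be a given nonnegative rational diagonal matrix and let $0<\varepsilon\le1$. With probability at least $1-2^{-L}$, the output of \BSS{} satisfies
\begin{equation}\label{eq:main}
F(S)\ \ge\ (1-1/e)\,G(T)-\Psi(T)-C(T)-\mathcal E(T)\qquad\text{for all }T\subseteq[L],
\end{equation}
with the following error and running time.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $Q+D$ has at most $r$ negative eigenvalues, then $\mathcal E(T)=\frac12D(T)$, in time $L^{O(d+r)}$.
\item If $Q+D$ has rank at most $r$, then $\mathcal E(T)=0$, in time $L^{O(d+r)}$.
\item If $Q$ has at most $r$ positive eigenvalues, then $\mathcal E(T)=\varepsilon C(T)$, in time $L^{O(d+(r+1)/\varepsilon)}$.
\end{enumerate}
\end{theorem}

The pool contains $\varnothing$, so the output always obeys the hard constraints.

Case (a) applies to every $Q$: take $D=\lambda I$, where $\lambda\ge0$ and all but $r$ eigenvalues of $Q$ are at least $-\lambda$. It also covers confusion measured by a nonnegative positive semidefinite kernel, with $r=0$ and $D$ the diagonal of the kernel. Case (b) covers nonnegative inner products of $r$-dimensional embeddings, and arbitrary conflict rates among $r$ conventions. Case (c), with $r=1$, covers Euclidean distances and their squares in any dimension, since these matrices are negative semidefinite on the vectors that sum to zero.

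\textbf{Tightness.} The coefficient $1-1/e$ is optimal even without penalties~\cite{feige}. The two error terms are also necessary, as we prove in Appendix~\ref{app:hard}.

\begin{theorem}[Lower bounds]\label{thm:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time value-oracle algorithm achieves \eqref{eq:main} with probability $2/3$ in either of the following settings, even if $\Psi$ is only a cardinality budget.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $D=\lambda I$, $Q+D$ is positive semidefinite, and $\mathcal E(T)=(\frac12-\eta)D(T)$ for a fixed $\eta>0$.
\item $Q$ is a matrix of squared Euclidean distances, and $\mathcal E(T)=0$.
\end{enumerate}
\end{theorem}

\textbf{Rounding.} For a monotone submodular $f$ and a set $Z$, define
\[
\Lambda_Z(x)=f(Z)+\sum_i x_i\,f(i\mid Z).
\]
Then $\Lambda_Z(\one_T)\ge f(Z\cup T)\ge f(T)$ for all $Z$ and $T$. Independent rounding of $x$ has expected value at least $\alpha\min_Z\Lambda_Z(x)$~\cite{ccpv}. The next theorem, proved in Appendix~\ref{app:round}, keeps this bound under hard linear constraints.

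\begin{theorem}[Rounding with bounded loss]\label{thm:round}
There are an absolute constant $\Gamma$ and a randomized polynomial-time algorithm with the following property. Given only a rational $d\times n$ matrix $A$ and a rational $x\in[0,1]^n$, it outputs sets $S,Z\subseteq[n]$ and a vector $x'\ge\one_S$ such that:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $Ax'=Ax$ always, and $\E\sum_{i\notin S}x'_i\le\Gamma d$;
\item $\Pr[i\in S]\le x_i$ and $\Pr[i,j\in S]\le x_ix_j$ for all $i\ne j$;
\item every monotone submodular $f$ with $f(\varnothing)=0$ and singleton values at most $\delta$ satisfies
\[
\E f(S)\ \ge\ (1-1/e)\,\E\Lambda_Z(x)-\Gamma d\,\delta.
\]
\end{enumerate}
\end{theorem}

Here $d\ge1$ is part of the input, and the loss has the best possible order. Indeed, take $A=I_d$, $x=(\frac12,\dots,\frac12)$ and $f(S)=|S|$. Then (i) forces $S=\varnothing$, while $\Lambda_Z(x)\ge d/2$ for every $Z$.

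\textbf{Comparison to prior work.} The setting of~\cite{source} is $Q=0$ and $d=1$, with $\Psi$ linear up to the budget. With $Q=0$, Theorem~\ref{thm:main} also gives ratio exactly $1-1/e$ for every packing system of rank $d$, in time $L^{O(d)}$. This includes the case of $d$ knapsacks, which Kulik et al.~\cite{kst} asked about.

\textbf{Time Complexity.} There are $L^{O(k)}$ seeds and slices, where $k\le d+r+1$, and each ascent takes polynomial time. Cases (a) and (b) use one surrogate per slice, and case (c) uses $L^{O((r+1)/\varepsilon)}$. Under Gap-ETH the exponent must grow with $d$, even for a linear benefit~\cite{dkm}.

\section{Conclusion}

The $(1-1/e,1)$ guarantee for skill selection survives every monotone context cost on boundedly many features, together with conflicts given by low-dimensional embeddings. For general conflicts it survives up to a spectral term whose constant is optimal. Both results rest on a rounding scheme whose loss depends on the number of constraints and not on the size of the solution. Appendix~\ref{app:limits} lists what remains open.

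\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Proof sketch.} We assume Theorem~\ref{thm:round}, with $\Gamma\ge5$, and argue in three steps.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Some slice contains a point $x^*\le\one_T$ that omits only $O(k)$ skills of the comparator $T$.
\item On that slice, ascent and rounding lose the value of $O(k)$ further skills. The seed pays for all these losses, because it is kept with coefficient $1$ rather than $\alpha$.
\item Each spectral hypothesis supplies a surrogate with $H(x^*)\le C(T)+\mathcal E(T)$.
\end{enumerate}

\subsection{Seed construction and slices}

Let $T$ maximize the right side of \eqref{eq:main}. It suffices to prove the bound for this $T$, which has $0\le\Psi(T)<\infty$. If $|T|\le\sigma$, then $T\in\mathcal P$. If $G(T)=0$, the empty set suffices.

Otherwise order $T$ greedily by marginal benefit and let $J$ be its first $\sigma$ elements. Then $G(J)>0$. The greedy marginals are nonincreasing, so
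\begin{equation}\label{eq:seed}
G(i\mid J)\le G(J)/\sigma=\delta\qquad(i\in T\setminus J).
\end{equation}
Put $f(U)=G(J\cup U)-G(J)$. Below, $\Lambda_Z$ refers to this function.

\begin{lemma}[A good slice]\label{lem:slice}
Some slice enumerated for $J$ contains a point $x^*\le\one_T$ with $\Lambda_Z(x^*)\ge f(T)-2k\delta$ for every $Z$.
\end{lemma}
\begin{proof}
In cases (a) and (c), \eqref{eq:seed} gives $T\setminus J\subseteq V$. In case (b), consider $i\in T\setminus J$. Deleting $i$ from $T$ lowers $G$ by at most $\delta$ and does not raise $\Psi$. The choice of $T$ therefore gives $\sum_{j\in T}Q_{ij}\le\delta$. Hence the skills of $T\setminus J$ with $D_{ii}>\delta$ index a strictly diagonally dominant, and thus nonsingular, submatrix of $Q+D$. Their number is at most the rank of $Q+D$. This is at most $k$, because $W$ will contain a row basis of $Q+D$. So in every case $V$ omits at most $k$ skills of $T\setminus J$.

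Among the columns $\bar a_i$ with $i\in T\cap V$, choose a basis $B$ of their span that has maximum volume. By Cramer's rule, each of these columns has coordinates in $[-1,1]$ in this basis. Thus
\[
\sum_{i\in(T\cap V)\setminus B}\bar a_i=\sum_{i\in B}\gamma_i\bar a_i,\qquad |\gamma_i|\le L.
\]
Let $x^*$ agree with $\one_{J\cup(T\cap V)}$ outside $B$, and put $x^*_i=\lceil\gamma_i\rceil-\gamma_i$ on $B$. It lies in the slice with $b=\sum_{i\in B}\lceil\gamma_i\rceil\bar a_i$, and $\|\one_T-x^*\|_1\le2k$. The claim follows from \eqref{eq:seed} and $\Lambda_Z(\one_T)\ge f(T)$.
\end{proof}

\subsection{Ascent on a slice}

To \emph{round} a point $x\in X$, apply Theorem~\ref{thm:round} to the coordinates in $V$ and the corresponding columns of $\bar A$. Extend $x'$ by the remaining coordinates of $x$.

Let $H$ be a rational quadratic that is convex in the directions of $\ker\bar A$. Fix a rational $\alpha'\in[\alpha-1/L,\alpha]$. For $t=1,\dots,L^2$, the \emph{ascent} computes
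\begin{equation}\label{eq:ftrl}
x_t=\argmax_{x\in X}\Bigl\{\alpha'\sum_{u<t}\Lambda_{Z_u}(x)-tH(x)-\tfrac{L\delta}{2}\|x\|_2^2\Bigr\}
\end{equation}
and rounds $x_t$ to obtain $(S_t,Z_t)$. It outputs $J$ and all the sets $J\cup S_t$. This is the standard follow-the-regularized-leader rule. After eliminating the equality constraints, each step is a convex quadratic program, solvable exactly in polynomial time~\cite{ktk}. Adding a constant to $H$ does not change the procedure.

\begin{lemma}[Ascent]\label{lem:ascent}
Let $X$ and $x^*$ be as in Lemma~\ref{lem:slice}. Suppose that rounding any $x\in X$ gives
\begin{equation}\label{eq:surrogate}
\E\,C(J\cup S)\le H(x)+\Gamma k\delta.
\end{equation}
Then, with probability at least $1/(L+1)$, the ascent outputs a set $S'$ with $F(S')\ge\alpha G(T)-\Psi(T)-H(x^*)$.
\end{lemma}
\begin{proof}
Every output $S'$ has $\one_{S'}\le x'$ for some $x'$ with $Ax'=Ax^*$. By \eqref{eq:mono}, $\Psi(S')\le\Psi(Ax^*)\le\Psi(T)$. It remains to bound $G-C$.

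Let $\phi_t=\alpha'\Lambda_{Z_t}-H$ and $P_t=\max_{x\in X}\{\sum_{u\le t}\phi_u(x)-\frac{L\delta}{2}\|x\|_2^2\}$. The objective defining $P_t$ is that of \eqref{eq:ftrl} plus $\alpha'\Lambda_{Z_t}$. The first is $L\delta$-strongly concave on $X$, and the second is affine with squared gradient norm at most $L\delta^2$. Therefore
\[
P_t\le P_{t-1}+\phi_t(x_t)+\delta/2.
\]
Since $P_0\le0$ and $\|x^*\|_2^2\le L$, summing gives $\sum_t\phi_t(x_t)\ge\sum_t\phi_t(x^*)-L^2\delta$.

By Theorem~\ref{thm:round}(iii) and \eqref{eq:surrogate}, we have $\E[f(S_t)-C(J\cup S_t)]\ge\E\phi_t(x_t)-2\Gamma k\delta$. Let $Y$ be the largest value of $G-C$ among the outputs. Averaging over $t$ and using Lemma~\ref{lem:slice} and $f(T)\le L\delta$,
\begin{align*}
\E Y&\ge G(J)+\alpha f(T)-H(x^*)-(2\Gamma+4)k\delta\\
&=\alpha G(T)-H(x^*)+\bigl(\sigma/e-(2\Gamma+4)k\bigr)\delta\ \ge\ \alpha G(T)-H(x^*)+\delta.
\end{align*}
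Finally, $Y-(G(J)-C(J))$ lies in $[0,L\delta]$. By Markov's inequality, $Y\ge\E Y-\delta$ with probability at least $1/(L+1)$.
\end{proof}

\subsection{The three surrogates}

All $L(L+1)$ repetitions fail with probability at most $e^{-L}$. So it remains to give a surrogate that satisfies \eqref{eq:surrogate} and $H(x^*)\le C(T)+\mathcal E(T)$.

Theorem~\ref{thm:round}(ii) gives $\E\,C(J\cup S)\le C(x)$, so \eqref{eq:surrogate} holds whenever $H\ge C$ on $X$. We also use a standard fact. In polynomial time, symmetric Gaussian elimination writes a rational quadratic form as a rational combination of squares of independent linear forms. The numbers of positive and negative coefficients equal the numbers of positive and negative eigenvalues.

\emph{Case (a).} Let the rows of $W$ be the forms with negative coefficients in the expansion of $Q+D$. Then $H(x)=\frac12x^\top(Q+D)x$ is convex along $\ker W$, and $H\ge C$. All entries of $Q+D$ are nonnegative, so $H(x^*)\le H(\one_T)=C(T)+\frac12D(T)$.

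\emph{Case (b).} Let $W$ consist of a row basis of $Q+D$ and the row $(D_{ii})_i$, and run the ascent with $H=0$. Rounding any $x\in X$ yields $x'$ with $Wx'=Wx^*$. Hence $x'$ and $x^*$ give the same value to $x^\top(Q+D)x$ and to $\sum_iD_{ii}x_i$. It follows that
\[
2C(x')-2C(x^*)=\sum_iD_{ii}\bigl[x'_i(1-x'_i)-x^*_i(1-x^*_i)\bigr]\le\delta\sum_{i\in V\setminus S}x'_i,
\]
because $x'_i\ge1$ on $J\cup S$ and $0\le D_{ii}\le\delta$ on $V$. Since $C(J\cup S)\le C(x')$, Theorem~\ref{thm:round}(i) gives \eqref{eq:surrogate} for the constant surrogate $C(x^*)\le C(T)$. This surrogate produces the same ascent as $H=0$.

\emph{Case (c).} Let $W$ consist of the all-ones row and the forms with positive coefficients in the expansion of $Q$. On the slice, $Wx$ equals a known vector $w$. The polytope $\{y\ge0:Wy=w\}$ has $L^{O(r+1)}$ vertices, each determined by a support of size at most $r+1$. Let $q=\lceil1/\varepsilon\rceil$. For every average $y$ of $q$ vertices, repetitions allowed, use the affine surrogate
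\[
H_y(x)=x^\top Qy-\tfrac12y^\top Qy=C(x)-\tfrac12(x-y)^\top Q(x-y).
\]
Since $Q$ is negative semidefinite on $\ker W$, we have $H_y\ge C$ on $X$.

Write $x^*$ as the mean of a distribution on the vertices, and let $y$ average $q$ independent samples from it. The samples and $Q$ are entrywise nonnegative, so $\E[y^\top Qy]\ge(1-1/q)\,x^{*\top}Qx^*$. Thus $\E H_y(x^*)\le(1+1/q)C(x^*)$, and some enumerated $y$ has $H_y(x^*)\le(1+\varepsilon)C(T)$. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

\textbf{Proof sketch.} We sample items over many short steps from a fractional reserve. After each step, a least-squares correction to the reserve cancels the sampling error in $Ax$. An item stops being selected when its corrections are too large for the time left. We show that this forfeits $O(d)$ items in expectation. To bound the value, we evaluate $f$ on the items drawn so far together with a random fraction of the future draws. The loss in a step is then controlled by how far the marginals fall over the next half of the remaining time. These falls telescope.

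\subsection{The process and its invariants}

Discard the coordinates with $x_j=0$, and assume that some remain. Put $K=2^{16}$, $m=2Kn^2$ and $y=x/m$. Then $\|y\|_1\le\frac12$ and $\|y\|_1^2\le1/m$.

Item $j$ has a count $N_j$, a reserve $c_j$, a horizon $h_j$, a weight $u_j$ and a draw probability $p_j$. It is \emph{active} if $u_j=1$. With $^+$ denoting the pseudoinverse, the current state defines
\[
\Sigma=\sum_jy_ju_ja_ja_j^\top,\quad w_j=a_j^\top\Sigma^+a_j,\quad \omega_j=u_j^2w_j,\quad q_{ji}=u_ja_j^\top\Sigma^+a_i,\quad \mu_j=\frac{c_j}{y_jh_j}-1.
\]

\begin{algorithm}[h]
\caption{Reserve process}\label{alg:reserve}
\begin{algorithmic}[1]
\STATE Set $N=0$, $c=x$, $p=y$, and $h_j=m$, $u_j=1$ for all $j$.
\FOR{$s=m,m-1,\dots,K+1$}
\STATE While some $j$ has $\omega_j>h_j/K$, halve $u_j$.
\STATE Draw $I=i$ with probability $p_i$, and no item with the remaining probability.
\STATE For all $j$, put $\xi_j=\sum_{i\text{ active}}q_{ji}(\one[I=i]-p_i)$ and set $c_j\leftarrow c_j-y_j\xi_j$.
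\STATE For active $j$, set in turn $N_j\leftarrow N_j+\one[I=j]$, $c_j\leftarrow c_j-p_j$, $h_j\leftarrow s-1$, $p_j\leftarrow c_j/h_j$.
\STATE \emph{Drop} each $j$ with $|\mu_j|>1/32$ by setting $u_j\leftarrow0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $h_j^*\ge K$ be the final horizon in Algorithm~\ref{alg:reserve}. At draw $s$, every item has $h_j\ge s$, with equality for active items. Item $j$ is inactive at that draw exactly when $s\le h_j^*$.

While $u_j>0$, the vector $a_j$ lies in the range of $\Sigma$, and $w_j=\max_v(2v^\top a_j-v^\top\Sigma v)$. The matrix $\Sigma$ only decreases, so $w_j$ is nondecreasing during this period. We also have the usual leverage bounds
\begin{equation}\label{eq:lev}
y_ju_jw_j\le1,\qquad\sum_jy_ju_jw_j=\operatorname{rank}\Sigma\le d.
\end{equation}
The first gives $\omega_j\le u_j/y_j$, so $u_j$ is halved only when $u_j>y_j$. Thus there are polynomially many halvings, and the $q_{ji}$ have polynomial bit length. Each step applies an affine map with such coefficients to $(c,p)$. Hence the process runs in polynomial time.

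At a draw, let $\theta_j=1+\omega_j$ if $j$ is active and $\theta_j=1$ otherwise. Let $\xi^{(i)}$ be the value of $\xi$ when $I=i$.

\begin{lemma}[Invariants]\label{lem:inv}
Throughout, $|\mu_j|\le1/16$ and $|p_j-y_j|\le y_j/16$. The vector $N+c$ is a martingale with $c\ge0$ and $A(N+c)=Ax$. At draw $s$, with expectations conditional on the past:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\E\xi_j=0$, $\E\xi_j^2\le2\omega_j$, and $|\xi_j|\le2\sqrt{\omega_jh_j/K}\le2h_j/K$;
\item $|\xi_j^{(i)}|\le\theta_i+\theta_j$ for every active $j$ and every $i$;
\item $\theta_j\le2s/K$ and $\theta_j\le3h_j^*/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume inductively that the bounds on $\mu$ and $p$ hold at draw $s$. Then $p\le2y$ and $\|p\|_1\le1$, so the draw is well defined. For active $i$, Cauchy--Schwarz gives $|q_{ji}|\le\sqrt{\omega_i\omega_j}$, and Line 3 gives $\omega_i\le s/K\le h_j/K$. Since $\sum_{i\text{ active}}y_ia_ia_i^\top\preceq\Sigma$, we also have $\sum_{i\text{ active}}p_iq_{ji}^2\le2\omega_j$. These facts give (i). For (ii), combine $|q_{ji}|\le(\omega_i+\omega_j)/2$ for active $i$ with
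\[
\Bigl|\sum_{l\text{ active}}p_lq_{jl}\Bigr|\le\sqrt{2\omega_j}\le1+\omega_j/2.
\]
The first bound in (iii) follows from Line 3 and $s>K$. If $j$ is active, its last active draw is $h_j^*+1$, so monotonicity of $w_j$ gives
\begin{equation}\label{eq:omega}
\omega_j\le(h_j^*+1)/K\le2h_j^*/K.
\end{equation}
Together with $h_j^*\ge K$, this gives the second bound.

Let primes denote values after the step. For active and inactive items alike,
\begin{equation}\label{eq:mu}
\mu_j'=\mu_j-\xi_j/h_j'.
\end{equation}
By (i), the change is at most $4/K\le1/32$. Once $|\mu_j|>1/32$, the item is dropped and $\xi_j=0$ from then on. So $|\mu_j'|\le1/16$. Whenever $p_j$ is updated, it becomes $y_j(1+\mu_j')$. This closes the induction and gives $c\ge0$.

Let $\zeta_i=\one[I=i]-p_i$ for active $i$, and $\zeta_i=0$ otherwise. The increment of $N_j+c_j$ is $\zeta_j-y_j\xi_j$, which has mean zero. Finally $\sum_jy_j\xi_ja_j=\Sigma\Sigma^+A\zeta=A\zeta$, so $A(N+c)$ is constant.
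\end{proof}

\subsection{Horizons and pairs}

\begin{lemma}[Total forfeited mass]\label{lem:horizon}
$\sum_jy_j\,\E h_j^*\le5Kd$.
\end{lemma}
\begin{proof}
First consider an item that is never dropped. If its weight is never halved, then $h_j^*=K$. Otherwise $u_jw_j\ge\omega_j>h_j^*/K$ just before its last halving, so $u_jw_j\ge h_j^*/(2K)$ at the end. By \eqref{eq:lev},
\begin{equation}\label{eq:survive}
\sum_{j\text{ never dropped}}y_jh_j^*\le2Kd+K/2.
\end{equation}

Now fix $j$, omit it from the notation, and track $h\mu^4$. Put $\Delta=-\xi/h'$. Lemma~\ref{lem:inv}(i) and $h\le2h'$ give the conditional bounds $\E\Delta^2\le2\omega/h'^2$ and $\E\Delta^4\le16\omega^2/(Kh'^3)$. We have $(\mu+\Delta)^4\le\mu^4+4\mu^3\Delta+8\mu^2\Delta^2+3\Delta^4$. By \eqref{eq:mu}, the conditional drift of $h\mu^4$ is therefore at most
\[
-(h-h')\mu^4+\frac{16\mu^2\omega}{h'}+\frac{48\omega^2}{Kh'^2}.
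\]
At an active draw, $h-h'=1$, and maximizing over $\mu^2$ bounds this by $65\omega^2/h'^2$. By \eqref{eq:omega}, these draws contribute at most $65(2h^*/K)^2\sum_{l\ge h^*}l^{-2}\le520h^*/K^2$ in total. At an inactive draw before a drop, $|\mu|\le1/32$ and $\omega\le h'/K$, so the drift is at most $1/(64K)+48/K^3$. There are at most $h^*$ such draws. After a drop the drift is zero.

On every path, the drifts thus sum to at most $h^*\bigl(1/(64K)+521/K^2\bigr)\le2^{-21}h^*$. Initially $h\mu^4=0$, and a dropped item ends with $h\mu^4\ge2^{-20}h^*$. Hence $\E[h^*\one[\text{dropped}]]\le\frac12\E h^*$. So $\sum_jy_j\E h_j^*$ is at most twice the bound in \eqref{eq:survive}.
\end{proof}

\begin{lemma}[Pairs]\label{lem:pairs}
For $i\ne j$, $\E[N_iN_j]\le x_ix_j(1+\rho_{ij})$, where $\rho_{ij}=\E\max(h_i^*,h_j^*)/m$.
\end{lemma}
\begin{proof}
Let $Y=N+c$. Stop just before the first draw at which $i$ or $j$ is inactive, or at the end if there is none. Call this time $\tau$. Afterwards one of the two counts is frozen, and the other has conditional mean at most its value of $Y$. Therefore $\E[N_iN_j]\le\E[Y_i(\tau)Y_j(\tau)]$.

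While both items are active, the increments of $Y_i$ and $Y_j$ have conditional covariance
\[
-p_ip_j-y_jp_i\xi_j^{(i)}-y_ip_j\xi_i^{(j)}+y_iy_j\E[\xi_i\xi_j]\le5y_iy_j(\theta_i+\theta_j)\le\frac{30}{K}\,y_iy_j\max(h_i^*,h_j^*),
\]
by Lemma~\ref{lem:inv}. Sum over at most $m$ draws and add the initial value $x_ix_j$.
\end{proof}

\textbf{The output.} Put $x'=N+c$ and $S_0=\{j:N_j\ge1\}$. Run an independent copy of the process, with final horizons $\tilde h_j$, and draw $t$ uniformly from $[m]$. Output
\[
S=\{j\in S_0:\tilde h_j<t\}.
\]
A pair passes this test with probability $1-\rho_{ij}$, independently of $N$. So $\Pr[i,j\in S]\le x_ix_j(1-\rho_{ij}^2)$. Also $\Pr[j\in S]\le\E N_j\le x_j$. This proves part (ii) of the theorem. Item $j$ fails the test with probability $\E h_j^*/m$, so
\begin{equation}\label{eq:thin}
\E\sum_{j\notin S}N_j\le\sum_jy_j\E h_j^*\le5Kd.
\end{equation}
Since $c_j\le2y_jh_j^*$ at the end, part (i) holds for any $\Gamma\ge15K$.

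\subsection{The loss in one step}

For $z\ge0$, let $\Pi(z)$ contain each $j$ independently with probability $1-e^{-z_j}$. For a set $R$, put $\Phi_R(z)=\E f(R\cup\Pi(z))$. Then
\[
g_j(z):=\partial_j\Phi_R(z)=\E f(j\mid R\cup\Pi(z))\in[0,\delta],\qquad \Phi_{R\cup\{j\}}=\Phi_R+g_j.
\]
Each $g_j$ is nonincreasing, so $M=-\nabla^2\Phi_R$ is symmetric and entrywise nonnegative. We write $\circ$ for the entrywise product.

Let $R_s$ be the set of all items drawn before step $s$, whether active or not. For the analysis only, continue drawing with the final $p$ at steps $K,\dots,1$. This defines $R_s$ down to $R_0$. Choose $\beta$ uniformly from $[\frac18,\frac14]$, independently of the process.

Fix a step $s>K$ and condition on the past. Take $R=R_s$, and let $\tilde\xi$ be $\xi$ with its inactive coordinates set to zero. Define
\[
z_s=sp-(1-\beta)sy,\qquad z_s^-=z_s-p-y\circ\tilde\xi,\qquad \Delta_j(s)=g_j(0)-g_j(\tfrac38sy).
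\]
The updated probabilities satisfy $(s-1)p'=(s-1)p-y\circ\tilde\xi$. Hence
\begin{equation}\label{eq:inflow}
z_{s-1}=z_s^-+(1-\beta)y.
\end{equation}

\begin{lemma}[One step]\label{lem:step}
There is $\epsilon_s(\beta)\ge0$, determined by the past and $\beta$, such that
\[
\E_I\,\Phi_{R_{s-1}}(z_s^-)\ge\Phi_{R_s}(z_s)-\epsilon_s(\beta),\qquad
\E_\beta\,\epsilon_s(\beta)\le\frac{40}{s}\sum_jy_j\theta_j\Delta_j(s).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:inv} gives $\frac1{16}sy\le z_s\le\frac5{16}sy$. Let $v$ be independent of $\beta$, with $|v|\le sy/16$ entrywise. Then $0\le z_s+v\le\frac38sy$. As $\beta$ varies, this point moves with velocity $sy$. Integrating the derivative of $g_j$ gives
\begin{equation}\label{eq:avg}
\E_\beta\,\bigl(M(z_s+v)\,y\bigr)_j\le 8\Delta_j(s)/s.
\end{equation}
Every point used below has this form, with $|v|\le(2+4s/K)y\le6sy/K$ by Lemma~\ref{lem:inv}.

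Put $\bar z=z_s-p$ and $\nu=y\circ\tilde\xi$. Since $\Phi_R(z_s)\le\Phi_R(\bar z)+\sum_ip_ig_i(\bar z)$, the expected loss is at most
\[
\underbrace{\Phi_R(\bar z)-\E_I\Phi_R(\bar z-\nu)}_{\text{(I)}}
\;+\;\underbrace{\sum_ip_i\bigl[g_i(\bar z)-g_i(\bar z-y\circ\tilde\xi^{(i)})\bigr]}_{\text{(II)}}.
\]
For (I), use $\E_I\nu=0$ and Taylor's formula. Symmetry and nonnegativity of $M$ give $\nu^\top M\nu\le\sum_jy_j\tilde\xi_j^2(My)_j$, so
\[
\text{(I)}\le\E_I\int_0^1(1-t)\sum_jy_j\tilde\xi_j^2\,\bigl(M(\bar z-t\nu)\,y\bigr)_j\,dt.
\]
For (II), Lemma~\ref{lem:inv}(ii) gives $-y\circ\tilde\xi^{(i)}\le y\circ\theta+\theta_iy$. Move from $\bar z$ first by $y\circ\theta$ and then by $\theta_iy$. Using $p\le2y$, and the symmetry of $M$ on the first segment,
\[
\text{(II)}\le2\sum_jy_j\theta_j\int_0^1\Bigl[\bigl(M(\bar z+t\,y\circ\theta)\,y\bigr)_j+\bigl(M(\bar z+y\circ\theta+t\theta_jy)\,y\bigr)_j\Bigr]dt.
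\]
Let $\epsilon_s(\beta)$ be the sum of the two right sides. Apply \eqref{eq:avg} and $\E_I\tilde\xi_j^2\le2\theta_j$. The first side contributes the constant $8$ and the second contributes $32$.
\end{proof}

\begin{lemma}[The losses telescope]\label{lem:tele}
$\sum_{s>K}\E\,\epsilon_s(\beta)\le1200\,d\delta$.
\end{lemma}
\begin{proof}
Let $\gamma_j(s)=f(j\mid R_s)$. It lies in $[0,\delta]$ and is nondecreasing in $s$.

Every draw has $p\ge\frac34y$. Retain a drawn item $i$ with probability $3y_i/(4p_i)$. The retained draws are then independent, each with probability vector $\frac34y$. A Bernoulli and a Poisson variable of mean $\lambda$ are within total variation $\lambda^2$. So each retained draw is within total variation $\|y\|_1^2\le1/m$ of $\Pi(\frac34y)$. Apply this to the $\lceil s/2\rceil$ draws starting at step $s$. By submodularity,
\[
\Delta_j(s)\le\E\bigl[\gamma_j(s)-\gamma_j(\lfloor s/2\rfloor)+\delta s/m\ \big|\ \text{the past at step }s\bigr].
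\]
The expression in brackets is nonnegative. On every path,
\[
\sum_{s=1}^m\frac{\gamma_j(s)-\gamma_j(\lfloor s/2\rfloor)+\delta s/m}{s}
\le\sum_{t=1}^m\bigl(\gamma_j(t)-\gamma_j(t-1)\bigr)\sum_{s=t}^{2t-1}\frac1s+\delta\le2\delta.
\]
The factor $\theta_j$ is determined by the past, so it moves inside the conditional expectation. There we bound it by $3h_j^*/K$. Lemmas~\ref{lem:step} and~\ref{lem:horizon} give the total $40\cdot2\delta\cdot\frac3K\sum_jy_j\E h_j^*\le1200\,d\delta$.
\end{proof}

\subsection{Completing the proof}

Define a path $(R(\tau),z(\tau))$ for $\tau\in[0,1]$, starting at $(\varnothing,0)$. At time $1-(1-\beta)s/m$, for $s=m,\dots,K+1$, it jumps from $(R_s,z_s)$ to $(R_{s-1},z_s^-)$. At all other times $R$ is fixed and $z$ moves with velocity $x$. This is consistent, by \eqref{eq:inflow} and $z_m=\beta x$. The path has $z\ge0$ and ends at $(R_K,Kp)$, where $p$ is the final probability vector. Between jumps,
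\[
\frac{d}{d\tau}\Bigl[e^{\tau-1}\Phi_R(z)\Bigr]=e^{\tau-1}\,\E_\Pi\,\Lambda_{R\cup\Pi(z)}(x).
\]
Draw $\tau$ independently with density $e^{\tau-1}/\alpha$, and output $Z=R(\tau)\cup\Pi(z(\tau))$. This does not involve $f$. The jumps carry weights $e^{\tau-1}\le1$, so integration and Lemmas~\ref{lem:step} and~\ref{lem:tele} give
\[
\E\,\Phi_{R_K}(Kp)\ge\alpha\,\E\Lambda_Z(x)-1200\,d\delta.
\]

It remains to pass from $R_K\cup\Pi(Kp)$ to its subset $S$, at a cost of at most $\delta$ per deleted item. In expectation, $\Pi(Kp)$ has at most $K$ items. Items of $R_K\setminus S_0$ were drawn while inactive, so their expected number is at most $\sum_j2y_j\E h_j^*\le10Kd$. By \eqref{eq:thin}, $\E|S_0\setminus S|\le5Kd$. Theorem~\ref{thm:round} follows with $\Gamma=17K$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Notation in this appendix is local. We hide the comparator from the benefit oracle, in the manner of Nemhauser and Wolsey~\cite{nw}. An algorithm can then meet its guarantee only by finding a set with few conflicts.

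\subsection{Hiding the comparator}

Suppose we have a list of \emph{types}, divided into $m$ groups, and an unknown choice of $k$ types from each group, where $k\to\infty$. Let $M$ be polynomial in the size of the source instance, and at least that size and the number of types. The library has $M^4$ copies of each type. The comparator $T$ takes one independent uniform copy of each chosen type. The budget is $|S|\le mk$, and $Q$ will not depend on $T$.

For a constant $q$, put $\rho=1-1/(k-q)$. Let $\phi(t)=\rho^t$ for $t\le q$, and $\phi(t)=\rho^q(k-t)/(k-q)$ for $q\le t\le k$. This sequence is nonincreasing and convex, with $\phi(t)\le\rho^t$ and $\phi(k)=0$. Writing $S_v$ for the part of $S$ in group $v$, define
\[
G_T(S)=\sum_v\min\bigl\{1-\tfrac1k,\ 1-\phi(|S_v\cap T|)\rho^{|S_v\setminus T|}\bigr\},\qquad
G_0(S)=\sum_v\min\bigl\{1-\tfrac1k,\ 1-\rho^{|S_v|}\bigr\}.
\]
The function $\phi(t)\rho^s$ is nonincreasing and all its second differences are nonnegative. Truncation preserves monotone submodularity, so $G_T$ and $G_0$ are valid benefits.

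The two terms for group $v$ agree if $|S_v\cap T|\le q$. They also agree if $|S_v|\ge k^2$, since both are then truncated. So a fixed $S$ has $G_T(S)\ne G_0(S)$ with probability at most $m(k^2/M^4)^{q+1}\le M^{-2q-1}$.

Given a polynomial-time algorithm, choose $q$ large enough for a union bound over its queries and its output. Run it on $G_0$, which needs no knowledge of $T$. With probability $2/3-o(1)$, this run coincides with a successful run on $G_T$, and $G_T(S)=G_0(S)$. Put $t_v=|S_v|/k$. Since $\rho\ge e^{-1/(k-q-1)}$ and $G_T(T)=m(1-1/k)$, the output then satisfies $\sum_vt_v\le m$ and
\begin{equation}\label{eq:hidden}
\sum_v(1-e^{-t_v})-C(S)\ \ge\ \alpha m-C(T)-\mathcal E(T)-O(m/k).
\end{equation}
We will use $\chi(t)=\alpha+(t-1)/e-(1-e^{-t})$. This function is convex, with $\chi(1)=\chi'(1)=0$ and $\chi''(1)>0$. The factor $1/e$ in the matrices below may be replaced by a rational within $1/k$ of it, which the error in \eqref{eq:hidden} absorbs.

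\subsection{The constant $1/2$}

We use Feige's hardness theorem for maximum coverage in the form given by its proof~\cite[Section 5]{feige}. Fix $\epsilon>0$. Given subsets $U_i$ of a universe $U$, each of size $|U|/k$, it is NP-hard to distinguish two cases: some $k$ of the sets partition $U$, or no $k$ of them cover more than an $\alpha+\epsilon$ fraction of $U$. Instances with bounded $k$ are solvable by enumeration, so we may let $k\to\infty$.

Assume without loss of generality that $\eta\le1/4$, and consider an instance of the first kind. Use one group, whose types are the sets, and let the chosen types form the partition. For distinct skills put $Q_{ij}=|U_i\cap U_j|/(e|U|)$, and let $D=I/(ek)$. Then $Q+D$ is a Gram matrix, $C(T)=0$ and $D(T)=1/e$.

Let $t=|S|/k\le1$. Using $\chi\ge0$ and $t-1\le(t^2-1)/2$ in \eqref{eq:hidden}, we get
\[
\sum_{\{i,j\}\subseteq S}\frac{|U_i\cap U_j|}{|U|}=e\,C(S)\le\frac{t^2}{2}-\eta+o(1).
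\]
In particular $t\ge\sqrt{2\eta}-o(1)$, which exceeds $\eta$ by a constant. Choose $\lceil\eta k\rceil$ members of $S$ uniformly at random. By the Bonferroni inequality, the expected fraction of $U$ that they cover is at least
\[
\eta-\frac{\eta^2}{t^2}\Bigl(\frac{t^2}{2}-\eta\Bigr)-o(1)\ \ge\ 1-e^{-\eta}+\tfrac56\eta^3-o(1).
\]
Complete them greedily to $k$ sets. Since a partition exists, each greedy step multiplies the uncovered fraction by at most $1-1/k$. For large $k$, the final expected coverage is at least $\alpha+\eta^3/4$. It therefore exceeds $\alpha+\eta^3/8$ with constant probability. Taking $\epsilon=\eta^3/8$ distinguishes the two cases and proves (i).

\subsection{Squared Euclidean distances}

Maximum cut is NP-hard on cubic graphs~\cite{ak}. Take such a graph on $m$ vertices, with maximum cut size $c^*\le3m/2$. Orient its edges, and let $p_v$ be the signed incidence vector of vertex $v$. Then $\|p_v\|^2=3$. For $s\in\{\pm1\}^m$, the quantity $\|\sum_vs_vp_v\|^2$ is four times the size of the cut $s$.

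Put $k=m^8$ and $\kappa=m^{-5}$. Group $v$ has $k$ types with vector $p_v$ and $k$ types with vector $-p_v$. The chosen types follow a maximum cut. For distinct skills with vectors $b_i,b_j$, put
\[
Q_{ij}=\frac{1-\kappa\langle b_i,b_j\rangle}{emk^2}=\frac{(1-3\kappa)+\frac\kappa2\|b_i-b_j\|^2}{emk^2}.
\]
This is a matrix of squared Euclidean distances, since the constant term is realized by one private coordinate per skill.

For a feasible $S$, let $t=\sum_vt_v\le m$ and $\pi=\frac1k\sum_{i\in S}b_i=\sum_vs_vp_v$, where $|s_v|\le t_v$. Then $C(S)=(t^2-\kappa\|\pi\|^2)/(2em)-O(1/k)$. For $T$ we have $t=m$ and $\|\pi\|^2=4c^*$. Substituting in \eqref{eq:hidden} with $\mathcal E=0$ gives
\[
\frac{\kappa}{2em}\bigl(\|\pi\|^2-4c^*\bigr)\ \ge\ \sum_v\chi(t_v)+\frac{(t-m)^2}{2em}-O(m/k).
\]
Hence $\|\pi\|^2\ge4c^*-O(1/m)$. Since $\|\pi\|^2\le3m^2$, we also get $\chi(t_v)=O(m^{-4})$, and so $t_v\le1+O(m^{-2})$ for every $v$.

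Scale $s$ into $[-1,1]^m$. The value $\|\sum_vs_vp_v\|^2$ remains at least $4c^*-O(1/m)$. By convexity, we can move the coordinates to $\pm1$ one at a time without lowering it. For large $m$, integrality shows that the result is a maximum cut. This proves (ii). \hfill$\blacksquare$

\section{Limitations and Future Directions}\label{app:limits}

\subsection{Running time and model error}

\BSS{} is randomized, and the constant in its exponent is far too large for deployment. We did not optimize it, and we report no experiments. The results establish which guarantees polynomial time allows. As in~\cite{source}, they concern the stated objective and do not bound the error of fitting it to an executor.

\subsection{Interactions beyond pairs}

Higher-order conflicts are covered when they form a monotone function of boundedly many features, since they can then be placed in $\Psi$. Beyond that case, Theorem~\ref{thm:round} controls only pairs. We do not know whether $\Pr[U\subseteq S]\le\prod_{i\in U}x_i$ can hold for all sets $U$ with the same $O(d)$ loss. Rewards for particular combinations of skills, which would make entries of $Q$ negative, are also outside our model.

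\end{document}
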